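\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{url}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\CP}{\bar{\mathbb{C}}_+}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ve}{\mathcal{V}_e}
\newcommand{\one}{\mathbf{1}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\DD}{\mathsf{D}}

\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\allowdisplaybreaks

\begin{document}
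\title{\bf Scale-Free Cooperative Control of Uncertain Parallel Actuators for Robust Output Regulation of Linear Minimum-phase Plants over Balanced Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies robust output regulation and input sharing for a square linear plant driven by nonidentical actuators in parallel. The plant and the actuators may be multivariable, unstable, and of any order, with uncertainties in arbitrarily large compact sets. They are assumed to be minimum-phase, with known uniform relative degrees and control directions. We first solve the problem on every fixed directed graph with a spanning tree. We then construct a linear time-invariant control law whose gains depend neither on the number of actuators nor on the graph. It requires a fixed, strongly connected, balanced graph, exosystem eigenvalues on the imaginary axis, and a known bound on the number of controllers that use the regulated error. Its disturbance response approaches that obtained with ideal actuators, uniformly over all such networks. For linear time-invariant laws with diffusive coupling, we show that none of balance, the eigenvalue condition, and the bound can be dropped. A version for nonminimum-phase systems with small uncertainties and an example with explicit gains are also given.
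\end{abstract}

\begin{IEEEkeywords}
Robust output regulation, cooperative parallel operation, uncertain actuators, scale-free design.
\end{IEEEkeywords}

\section{Introduction}
Output regulation asks for a feedback law under which a plant follows references and rejects disturbances produced by an exosystem. For uncertain linear plants, the classical solution is the internal model principle \cite{Davison}, \cite{FW}. When one actuator cannot supply the required input, several are connected in parallel, as with motors on a common shaft or converters on a common bus. Their controllers must then also divide the load equally, using only communication between neighbors.

Distributed solutions are well developed in particular applications. Averaging integral control gives power sharing in microgrids \cite{DSB}, and parallel DC-DC converters can be controlled without knowing their number \cite{Sadabadi}. For the different task of stabilizing a multi-channel plant, a plug-and-play design is given in \cite{KLS}.

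A general framework for parallel actuators is due to Lim and Oh \cite{LimOh}, who used exact models. Xu, Su, and Liu \cite{XSL} allowed small plant uncertainties. As reported in \cite{XLL}, both designs need stable actuators and depend on their number $N$. The closest work to ours is that of Xu, Liu, and Lin \cite{XLL}. Their main result, \cite[Theorem~2]{XLL}, treats a single-input single-output minimum-phase plant with an arbitrary compact uncertainty set. The actuators may be unstable, but they are identical, of first order, and exactly known, and the graph is fixed and undirected. One gain is proportional to $1/N$, and the coupling gains depend on the Laplacian spectrum. Uncertain actuators and multivariable plants are left there for future work. Actuator uncertainties and disturbances are considered in \cite{CRPO}, where the gains are designed from the connectivity of the network, and in \cite{YLD} for a drive shaft over directed networks. Our descriptions of these last two papers rest on their abstracts.

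This leaves the question whether one design can serve networks of every size and shape. The obstacle is heterogeneity. With identical actuators, the sum of their outputs obeys a closed equation that does not involve the graph. With nonidentical actuators, every transfer of load between neighbors perturbs the plant input, and these perturbations accumulate over an arbitrarily large network.

We answer this question for square minimum-phase plants and actuators with known uniform relative degrees and control directions (Definition~\ref{def-mp}). All of them may be multivariable and unstable, with arbitrary compact uncertainty sets. The contributions are the following.
\begin{itemize}
\item First, when every controller measures the regulated error, we solve the problem on all fixed directed graphs with a spanning tree. If the exosystem eigenvalues lie on the imaginary axis, uniformly jointly rooted time-varying graphs are also allowed (Theorem~\ref{thm-all}). This contains the solvability statement of \cite[Theorem~2]{XLL}.
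\item Second, for exosystem eigenvalues on the imaginary axis, we give one design that works for every $N$ and every fixed, strongly connected, balanced graph with arbitrary weights, provided that between one and a prescribed number of controllers use the regulated error. It also satisfies a performance bound that is uniform over these networks (Theorem~\ref{thm-main}, the main result).
\item Third, we prove that linear time-invariant laws with diffusive coupling cannot do without balance, the eigenvalue condition, or the bound on the number of controllers that use the error (Theorem~\ref{thm-nec}). In particular, no choice of gains makes the identical controllers of \cite{XLL} work for all $N$ when the plant needs a nonzero steady-state input at some exosystem eigenvalue.
\end{itemize}
We also extend the second result in two ways. A time-varying law handles strongly connected unbalanced graphs when each node knows its outgoing weight (Corollary~\ref{cor-unb}). The minimum-phase assumption can be replaced by the classical single-actuator solvability condition when the actuators share a nominal model and all uncertainties lie within a radius that is independent of the network (Theorem~\ref{thm-nmp}).

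Several ingredients are borrowed. We use the sum dynamics as in \cite{XLL}, and classical high-gain stabilization of minimum-phase systems \cite{ChenHuang}. Synchronized reference generators followed by local tracking loops come from \cite{SS} and \cite{WSA}. Conservation of a sum under balanced coupling, including the case of a single informed node, is familiar from dynamic consensus and economic dispatch \cite{SOM}, \cite{CC}. What we add is a two-layer distributed internal model whose transfer matrix has an $\ell^1$ bound valid for all balanced graphs. The bound has twice the poles of the exosystem. The plant loop cancels one set of them and the actuator loops cancel the other, which gives a small-gain condition free of the network.

Section~\ref{sec-prob} states the problems. Section~\ref{sec-single} treats a single actuator and, more generally, actuators with a common reference. Section~\ref{sec-main} contains the distributed designs and their limits. An example and conclusions follow in Sections~\ref{sec-ex} and~\ref{sec-con}.

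\medskip
\noindent\textit{Notation}: $\CP=\{s:\mathrm{Re}\,s\ge0\}$ and $\DD=d/dt$. The Euclidean and $\ell^1$ norms, and the matrix norms they induce, are $\|\cdot\|$ and $\|\cdot\|_1$. We write $\|H\|_\infty=\sup_{s\in\CP}\|H(s)\|$. The vector of ones is $\one$, $\col(\cdot)$ stacks its arguments, and $\otimes$ is the Kronecker product.

\section{Problem Formulation}\label{sec-prob}
The plant and the exosystem are
\begin{align}\label{eq-plant}
\dot x&=A(w)x+B(w)u_p+E(w)v,\qquad \dot v=Sv\notag\\
e&=C(w)x-F(w)v
\end{align}
with input $u_p\in\RR^m$ and regulated error $e\in\RR^m$. The actuators are
\begin{align}\label{eq-act}
\dot x_i&=A_i(w_i)x_i+B_i(w_i)u_i+E_i(w_i)v\notag\\
y_i&=C_i(w_i)x_i,\quad i=1,\dots,N,\qquad u_p=\sum_{i=1}^Ny_i
\end{align}
with $u_i,y_i\in\RR^m$. The unknown constant parameters $w$ and $w_i$ range independently over known compact sets $\WW$ and $\WW_i$. All matrices are continuous in them.

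\begin{Definition}\label{def-mp}
A family $\dot x=A(w)x+B(w)u$, $y=C(w)x$, $w\in\WW$, is a \emph{minimum-phase family} if, in suitable coordinates, it reads
\begin{align}\label{eq-nf}
\dot z&=Z_1(w)z+Z_2(w)\xi_1,\qquad y=\xi_1\notag\\
\dot\xi_j&=\xi_{j+1},\quad j=1,\dots,r-1\notag\\
\dot\xi_r&=Z_3(w)z+\sum_{j=1}^rc_j(w)\xi_j+b(w)u
\end{align}
where $\xi_j\in\RR^m$, $r\ge1$ does not depend on $w$, the coefficients are continuous, and $Z_1(w)$ and $-b(w)$ are Hurwitz on $\WW$. The state $z$ may be absent.
\end{Definition}

The network is a directed graph on $\{1,\dots,N\}$ with weights $a_{ij}\ge0$ and $a_{ii}=0$. There is an edge from $j$ to $i$ when $a_{ij}>0$. The Laplacian is defined by $(\LL\zeta)_i=\sum_ja_{ij}(\zeta_i-\zeta_j)$. The graph is \emph{balanced} if $\one^T\LL=0$, as every undirected graph is. If the graph has a spanning tree, then zero is a simple eigenvalue of $\LL$ and the others have positive real parts \cite{RB}. Graphs are fixed unless stated otherwise.

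Let $\Ve$ be the set of controllers that use $e$. We consider linear time-invariant laws with diffusive coupling:
\begin{align}\label{eq-class}
u_i&=K_i\varrho_i+K_i'y_i,\qquad \chi_i=O_i\varrho_i\notag\\
\dot\varrho_i&=H_i\varrho_i+H_i'y_i+P_ie+J_i\sum_{j=1}^Na_{ij}(\chi_j-\chi_i)
\end{align}
where $\chi_i$ is the transmitted signal and $P_i=0$ for $i\notin\Ve$. The goals are those of \cite{XLL}. For all admissible parameters:
\begin{enumerate}[(I)]
\item The closed-loop system with $v=0$ is exponentially stable.
\item $e(t)\to0$ from every initial condition.
\item $y_i(t)-y_j(t)\to0$ for all $i,j$ from every initial condition.
\end{enumerate}

\begin{Problem}\label{prob-1}
Given \eqref{eq-plant}, \eqref{eq-act}, and the graph, find a law \eqref{eq-class} with $\Ve=\{1,\dots,N\}$ that achieves (I)--(III).
\end{Problem}

\begin{Problem}[Scale-free design]\label{prob-2}
Given \eqref{eq-plant} and an integer $\bar n\ge1$, assign to each actuator family two controllers of the form \eqref{eq-class}, one for use inside $\Ve$ and one for use outside. Properties (I)--(III) must hold for every $N$, every choice of $N$ actuators, every strongly connected balanced graph, and every $\Ve$ with $1\le|\Ve|\le\bar n$.
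\end{Problem}

\begin{Remark}
Problem~\ref{prob-1} is \cite[Problem~1]{XLL} for a larger class of systems. In Problem~\ref{prob-2}, the designer has no bound on $N$, on the weights, or on the Laplacian eigenvalues, and knows nothing about the other actuators. If $e$ is available everywhere, all but $\bar n$ controllers can ignore it. Taking $\bar n>1$ permits redundant sensors.
\end{Remark}

\begin{Assumption}\label{ass-S}
All eigenvalues of $S$ lie in $\CP$.
\end{Assumption}
\begin{Assumption}\label{ass-mp}
$(A,B,C)$ and each $(A_i,B_i,C_i)$ are minimum-phase families. Their orders and relative degrees may differ.
\end{Assumption}

Assumption~\ref{ass-S} is in force throughout. The plant and the actuators of \cite{XLL} satisfy Assumption~\ref{ass-mp} with $m=1$. For Problem~\ref{prob-2} we need more.

\begin{Assumption}\label{ass-imag}
All eigenvalues of $S$ lie on the imaginary axis.
\end{Assumption}

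Jordan blocks are allowed, so polynomially growing signals are covered.

\section{Robust Output Regulation with a Single Actuator or a Common Reference}\label{sec-single}
This section builds one feedback loop, which will be closed both around the plant and around each actuator.

\subsection{Internal Model}
Let $p$ be the minimal polynomial of $S$, let $l=\deg p$, and put
\begin{align*}
q(s)=(s+1)^{l-1},\quad g(s)=\frac{q(s)}{p(s)},\quad \psi(s)=\frac{p(s)}{(s+1)^l}.
\end{align*}
The polynomials $p$ and $q$ are coprime. Let $(\Phi_0,G_0,\Psi_0)$ be a minimal realization of $g$, and set $\Phi=\Phi_0\otimes I_m$, $G=G_0\otimes I_m$, and $\Psi=\Psi_0\otimes I_m$. Applying $\Psi(\mathrm{adj}(\DD I-\Phi_0)\otimes I_m)$ shows that, for smooth signals,
\begin{align}\label{eq-im}
\dot\eta=\Phi\eta+G\nu\quad\Longrightarrow\quad p(\DD)\Psi\eta=q(\DD)\nu .
\end{align}

We use two kinds of complex-valued solutions. A solution has \emph{exponent} $s$ if all its signals are constant vectors times $e^{st}$. We then denote a signal and its vector by the same letter. A time-invariant system is exponentially stable if and only if its only unforced solution with exponent in $\CP$ is zero.

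A signal is \emph{steady} if $p(\DD)$ annihilates it, and a solution is steady if all its signals are. By B\'ezout's identity, a steady signal that is also annihilated by a polynomial without roots in $\CP$ is zero. If $\cA$ is Hurwitz, every solution of $\dot X=\cA X+\cE v$ satisfies $X-\Pi v\to0$, where $\Pi S=\cA\Pi+\cE$, and $\Pi v$ is a steady solution. So, once (I) holds, it suffices to check that $e=0$ and $y_i=y_j$ on steady solutions.

\subsection{Augmented System}
For a family $(A,B,C)$ with $m$ inputs and $m$ outputs, consider
\begin{align}\label{eq-loop}
\dot x&=Ax+B(\Psi\eta+d)+f, & \varepsilon&=\rho-Cx\notag\\
\dot\varsigma&=A_c\varsigma+B_c\varepsilon, & \nu&=C_c\varsigma\notag\\
\dot\eta&=\Phi\eta+G\nu
\end{align}
with external inputs $\rho$, $d$, and $f$. We call $(A_c,B_c,C_c)$ a \emph{stabilizer} of the family if the system matrix of \eqref{eq-loop} is Hurwitz for every parameter value. Let $\Sigma$ be the transfer matrix from $\rho$ to $\varepsilon$, and $W$ the one from $d$ to $\nu$.

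The first lemma is a form of the internal model principle.

\begin{Lemma}\label{lem-steady}
For any stabilizer, every steady solution of \eqref{eq-loop} has $\nu=0$ and $\varepsilon=0$.
\end{Lemma}
\begin{Proof}
See Appendix~\ref{app-steady}.
\end{Proof}

For a minimum-phase family, define
\begin{align*}
Q&=\frac{b^{-1}}{(s+1)^{r}}\Big(s^rI-\sum_{j=1}^rc_js^{j-1}-Z_3(sI-Z_1)^{-1}Z_2\Big)\\
R&=(s+1)\psi(s)Q
\end{align*}
and, with suprema over $s\in\CP$, $w\in\WW$, and $k>0$,
\begin{align}\label{eq-beta}
\beta_0&=\sup\|R-sb^{-1}\|,\qquad \beta_2=\sup\|Q\|\notag\\
\beta_1&=\sup\,(|s|+k)\|(sb^{-1}+kI)^{-1}\|.
\end{align}

\begin{Lemma}\label{lem-hg}
For a minimum-phase family, the constants \eqref{eq-beta} are finite. If $k\ge\max\{1,2\beta_0\beta_1\}$ and $h\ge2(r+1)\beta_1k$, then a minimal realization of
\begin{align}\label{eq-hg}
\frac{k(s+1)^r}{(1+s/h)^{r+1}}\,I_m
\end{align}
is a stabilizer with $A_c$ Hurwitz. Moreover, on $\CP\times\WW$,
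\begin{align}\label{eq-hgb}
\|\Sigma\|\le\frac{2\beta_1\beta_2}{k}|(s+1)\psi(s)|,\quad \|W\|\le2\beta_1k|\psi(s)|.
\end{align}
\end{Lemma}
\begin{Proof}
See Appendix~\ref{app-hg}.
\end{Proof}

\subsection{Solvability with a Common Reference}\label{sec-design}
Under Assumption~\ref{ass-mp}, fix $\bar n\ge1$ and proceed in two steps.

\emph{Step 1.} Apply Lemma~\ref{lem-hg} to the minimum-phase family $(A(w),\theta B(w),C(w))$, $(w,\theta)\in\WW\times[1,\bar n]$. From now on $(A_c,B_c,C_c)$ is the resulting stabilizer, and $c_W=2\beta_1k$.

\emph{Step 2.} Given $\delta>0$, apply Lemma~\ref{lem-hg} to the $i$th actuator, with its own constants and with a gain so large that $2\beta_1\beta_2/k\le\delta$. Call the stabilizer $(A_{ci},B_{ci},C_{ci})$. The \emph{local loop} with reference $\rho_i$ consists of the actuator and
\begin{align}\label{eq-local}
u_i&=\Psi\eta_i^a,\qquad \dot\eta_i^a=\Phi\eta_i^a+GC_{ci}\varsigma_i^a\notag\\
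\dot\varsigma_i^a&=A_{ci}\varsigma_i^a+B_{ci}\varepsilon_i,\qquad \varepsilon_i=\rho_i-y_i .
\end{align}

All our closed-loop systems will be compared with the \emph{sum dynamics}
\begin{subequations}\label{eq-sum}
\begin{align}
\dot x&=Ax+B(\Psi\bar\eta+d)+Ev \label{eq-suma}\\
\dot{\bar\varsigma}&=A_c\bar\varsigma-\theta B_ce,\quad \dot{\bar\eta}=\Phi\bar\eta+G\bar\nu,\quad \bar\nu=C_c\bar\varsigma \label{eq-sumb}
\end{align}
\end{subequations}
where $\theta\in[1,\bar n]$. In the state $(\theta x,\bar\varsigma,\bar\eta)$, this is \eqref{eq-loop} for $(A,\theta B,C)$ with $\varepsilon=-\theta e$. Lemmas~\ref{lem-steady} and~\ref{lem-hg} therefore give three facts.
\begin{enumerate}[(F1)]
\item If $v=0$, a solution of \eqref{eq-sum} with exponent $s\in\CP$ satisfies $\|\bar\nu\|\le c_W|\psi(s)|\|d\|$. Its state is zero if $d=0$.
\item If $v=0$, a solution of a local loop with exponent $s\in\CP$ satisfies $\|\varepsilon_i\|\le\delta|(s+1)\psi(s)|\|\rho_i\|$. Its state is zero if $\rho_i=0$.
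\item Steady solutions of \eqref{eq-sum} have $\bar\nu=0$ and $e=0$. Steady solutions of a local loop have $y_i=\rho_i$.
\end{enumerate}

\begin{Lemma}\label{lem-common}
Let Assumptions~\ref{ass-S} and~\ref{ass-mp} hold and let $\delta c_W\|\psi\|_\infty<1$. Then \eqref{eq-local} and \eqref{eq-sumb}, with $\rho_i=\Psi\bar\eta/N$, achieve (I)--(III).
\end{Lemma}
\begin{Proof}
Equation \eqref{eq-suma} holds with $d=-\sum_i\varepsilon_i$. Take $v=0$ and a solution with exponent $s\in\CP$. By \eqref{eq-im}, $(s+1)\psi(s)\Psi\bar\eta=\bar\nu$. Hence (F2) and (F1) give
\begin{align*}
\|d\|\le\delta\|\bar\nu\|\le\delta c_W\|\psi\|_\infty\|d\|.
\end{align*}
Thus $d=0$, and all states vanish by (F1) and (F2). This proves (I). Properties (II) and (III) follow from (F3).
\end{Proof}

For $N=1$, Lemma~\ref{lem-common} solves the regulation problem with a single uncertain actuator. For $N>1$ its compensator is centralized, and it remains to distribute it.

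\section{Robust Output Regulation with Cooperative Control of Parallel Actuators}\label{sec-main}

\subsection{Solvability of Problem \ref{prob-1}}
Let each controller generate its reference by
\begin{align}\label{eq-law1}
\dot\varsigma_i&=A_c\varsigma_i-\kappa B_ce,\qquad \rho_i=\Psi\eta_i\notag\\
\dot\eta_i&=\Phi\eta_i+GC_c\varsigma_i+\sigma\sum_{j=1}^Na_{ij}(\eta_j-\eta_i).
\end{align}
Let $\alpha$ be the largest real part of an eigenvalue of $S$. We allow either of two conditions.
\begin{enumerate}[(G1)]
\item The graph is fixed and has a spanning tree, and $\sigma\,\mathrm{Re}\,\lambda>\alpha$ for every nonzero eigenvalue $\lambda$ of $\LL$.
\item We have $\alpha=0$ and $\sigma>0$. The weights $a_{ij}(t)$ are bounded and piecewise continuous. There are $T,\underline a>0$ and a node from which, for every $t\ge0$, all nodes can be reached along edges with $\int_t^{t+T}a_{ij}(\tau)d\tau>\underline a$.
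\end{enumerate}

\begin{Theorem}\label{thm-all}
Let Assumptions~\ref{ass-S} and~\ref{ass-mp} and one of (G1), (G2) hold. If $1\le N\kappa\le\bar n$ and $\delta c_W\|\psi\|_\infty<1$, then \eqref{eq-local} and \eqref{eq-law1} solve Problem~\ref{prob-1}.
\end{Theorem}
\begin{Proof}
Along $\dot\zeta=-\sigma\LL(t)\zeta$, the differences $\zeta_i-\zeta_1$ obey a closed linear system. Its transition matrix satisfies $\|\Theta(t,\tau)\|\le ce^{-\lambda_0(t-\tau)}$ for $t\ge\tau$, with some $c>0$ and $\lambda_0>\alpha$. Under (G1) this follows from the spectrum of $\LL$. Under (G2) it is \cite[Theorem~1]{Moreau}, which states that the hypotheses on the weights in (G2) make the consensus set uniformly exponentially stable.

Let $X_2$ collect the differences $\varsigma_i-\varsigma_1$ and $\eta_i-\eta_1$. The former obey an unforced equation with the Hurwitz matrix $A_c$. They drive the latter, whose transition matrix is $\Theta(t,\tau)\otimes e^{\Phi(t-\tau)}$. So $X_2$ obeys an unforced, uniformly exponentially stable system.

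Let $X_1$ collect $x$, the states of the local loops, $\bar\varsigma=N\varsigma_1$, and $\bar\eta=N\eta_1$. Then
\begin{align*}
\dot X_1=\cA_1X_1+\cA_{12}(t)X_2+\cE v
\end{align*}
with $\cA_{12}$ bounded. For $X_2=0$ this is the system of Lemma~\ref{lem-common} with $\theta=N\kappa$. Hence $\cA_1$ is Hurwitz, and the cascade satisfies (I). If $\Pi S=\cA_1\Pi+\cE$, then $(X_1-\Pi v,X_2)\to0$. On the solution $(\Pi v,0)$, (F3) gives $e=0$ and $y_i=y_j$. This proves (II) and (III).
\end{Proof}

As in \cite{XLL}, the gain $\kappa$ depends on $N$. We now remove all dependence on the network.

\subsection{Two-Layer Distributed Internal Model}
Replace \eqref{eq-law1} by
\begin{align}\label{eq-law2}
\dot\varsigma_i&=A_c\varsigma_i-B_ce,\quad \nu_i=C_c\varsigma_i\qquad (i\in\Ve)\notag\\
\dot\eta_i&=\Phi\eta_i+G\nu_i+\chi_i-\eta_i\notag\\
\dot\chi_i&=\Phi\chi_i+\eta_i-\chi_i+\sum_{j=1}^Na_{ij}(\chi_j-\chi_i)\notag\\
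\rho_i&=\Psi(\eta_i+\chi_i)
\end{align}
where $\nu_i=0$ for $i\notin\Ve$. Only $\chi_i\in\RR^{lm}$ is transmitted. Together with \eqref{eq-local}, this law has the form \eqref{eq-class}.

With $\omega=\col(\eta_1,\dots,\eta_N,\chi_1,\dots,\chi_N)$, we have
\begin{align}\label{eq-omega}
\dot\omega&=\Omega\omega+(I_{2N}\otimes G)\col(\nu_1,\dots,\nu_N,0)\\
\Omega&=I_{2N}\otimes\Phi-\MM\otimes I_{lm},\quad
\MM=\begin{bmatrix}I&-I\\-I&I+\LL\end{bmatrix}.\notag
\end{align}
If the graph is balanced, then $\one^T\MM=0$. So \eqref{eq-sum} holds with
\begin{align}\label{eq-sumvar}
\bar\varsigma&=\sum_{i\in\Ve}\varsigma_i, & \bar\eta&=\sum_{i=1}^N(\eta_i+\chi_i)\notag\\
\theta&=|\Ve|, & d&=-\sum_{i=1}^N\varepsilon_i .
\end{align}
To bound $d$ by (F2), we need $\sum_i\|\rho_i\|$, whereas the sum dynamics only determine $\sum_i\rho_i$. The next two lemmas supply this estimate.

\begin{Lemma}\label{lem-res}
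For every balanced graph and every $z\in\CP\setminus\{0\}$, the matrix $zI+\MM$ is invertible. For $j\ge1$ and $\pi\in\mathbb{C}^N$,
\begin{align}\label{eq-res}
\|(zI+\MM)^{-j}\col(\pi,0)\|_1\le\frac{2(|z|+2)^{2j-1}}{|z|^{2j}}\|\pi\|_1 .
\end{align}
\end{Lemma}
\begin{Proof}
For $t\ge0$, the matrix $e^{-\LL t}$ is nonnegative, and its columns sum to one by balance. Thus $\|e^{-\LL t}\|_1=1$, and
\begin{align*}
Y=((z+1)I+\LL)^{-1}=\int_0^\infty e^{-(z+1)t}e^{-\LL t}dt
\end{align*}
satisfies $\|Y\|_1\le1$. Suppose $(zI+\MM)\col(\zeta,\zeta')=\col(\pi,\pi')$. Then $\zeta'=Y(\zeta+\pi')$ and $(z+1)\zeta=\pi+\zeta'$, so
\begin{align*}
\|\zeta'\|_1&\le\|\zeta\|_1+\|\pi'\|_1\\
(|z+1|-1)\|\zeta\|_1&\le\|\pi\|_1+\|\pi'\|_1 .
\end{align*}
Since $\mathrm{Re}\,z\ge0$,
\begin{align*}
|z+1|-1=\frac{|z|^2+2\,\mathrm{Re}\,z}{|z+1|+1}\ge\frac{|z|^2}{|z|+2}.
\end{align*}
Therefore
\begin{align*}
\|\zeta\|_1+\|\zeta'\|_1\le\frac{2(|z|+2)}{|z|^2}(\|\pi\|_1+\|\pi'\|_1)+\|\pi'\|_1 .
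\end{align*}
This proves invertibility, the case $j=1$, and the bound $\|(zI+\MM)^{-1}\|_1\le(|z|+2)^2/|z|^2$. Applying the last bound $j-1$ times gives \eqref{eq-res}.
\end{Proof}

Expand $g(s)=\sum_\mu\sum_{j=1}^{l_\mu}g_{\mu j}(s-\mu)^{-j}$, where $\mu$ runs over the roots of $p$ and $l_\mu$ is the multiplicity. Define
\begin{align}\label{eq-cS}
c_S=\sup|s+1||\psi(s)|^2\sum_{\mu,j}|g_{\mu j}|\frac{2(|s-\mu|+2)^{2j-1}}{|s-\mu|^{2j}}
\end{align}
with the supremum over $s\in\CP$ such that $p(s)\ne0$. This constant depends only on $S$. It is finite because $|\psi|^2$ vanishes to order $2l_\mu$ at $\mu$, while the sum is $O(1/|s|)$ at infinity.

\begin{Lemma}\label{lem-net}
Let Assumption~\ref{ass-imag} hold and let the graph be balanced. Consider a solution of \eqref{eq-omega} with exponent $s\in\CP$, $p(s)\ne0$, in which $\nu_i=\pi_i\bar\nu$ with $\|\pi\|_1=1$. Then
\begin{align}\label{eq-net}
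\sum_{i=1}^N\|\rho_i\|\le\frac{c_S}{|s+1||\psi(s)|^2}\|\bar\nu\| .
\end{align}
\end{Lemma}
\begin{Proof}
By Assumption~\ref{ass-imag}, $s-\mu\in\CP\setminus\{0\}$ for each root $\mu$ of $p$. The eigenvalues of $\Omega$ are the numbers $\mu-\lambda$ with $\lambda$ an eigenvalue of $\MM$. By Lemma~\ref{lem-res}, $s$ is not one of them. The impulse response of \eqref{eq-omega} with output $(I\otimes\Psi)\omega$ is
\begin{align*}
e^{-\MM t}\otimes\Psi e^{\Phi t}G=\sum_{\mu,j}g_{\mu j}\frac{t^{j-1}e^{\mu t}}{(j-1)!}e^{-\MM t}\otimes I_m .
\end{align*}
Taking Laplace transforms gives $(I\otimes\Psi)\omega=\Gamma\otimes\bar\nu$, where
\begin{align*}
\Gamma=\sum_{\mu,j}g_{\mu j}((s-\mu)I+\MM)^{-j}\col(\pi,0).
\end{align*}
Hence $\sum_i\|\rho_i\|\le\|\Gamma\|_1\|\bar\nu\|$. Now use \eqref{eq-res} and \eqref{eq-cS}.
\end{Proof}

\begin{Remark}
The second layer is what makes \eqref{eq-res} independent of the weights. On a directed cycle with weights $a$, and for imaginary $z\ne0$, summing a geometric series shows that $\|(zI+\LL)^{-1}\|_1\to1/(|z+a|-a)\ge2a/|z|^2$ as $N\to\infty$. So one layer admits no such bound. Eliminating the second layer from $\MM$ leaves $\LL(I+\LL)^{-1}$, the Yosida approximation of $\LL$, whose $\ell^1$ norm is at most two.
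\end{Remark}

\subsection{Robust Output Regulation}
Let the graph be strongly connected and balanced. Then $\MM$ is the Laplacian of a strongly connected balanced graph on $2N$ nodes. The subspace $\mathcal Z=\{\omega:(\one^T\otimes I)\omega=0\}$ is invariant under $\Omega$. The eigenvalues of $\Omega$ on $\mathcal Z$ are the numbers $\mu-\lambda$ with $\lambda$ a nonzero eigenvalue of $\MM$. Under Assumption~\ref{ass-imag}, therefore,
\begin{align}\label{eq-Z}
\Omega|_{\mathcal Z}\ \text{is Hurwitz.}
\end{align}
Put $\gamma=\delta c_Sc_W$.

\begin{Lemma}\label{lem-reg}
Let Assumptions~\ref{ass-mp} and~\ref{ass-imag} hold, let the graph be strongly connected and balanced, and let $1\le|\Ve|\le\bar n$. If $\gamma<1$, then \eqref{eq-local} and \eqref{eq-law2} achieve (I) and (II).
\end{Lemma}
\begin{Proof}
Take $v=0$ and a closed-loop solution with exponent $s\in\CP$. Since $A_c$ is Hurwitz, the vectors $\varsigma_i$, $i\in\Ve$, coincide. So $\nu_i=\pi_i\bar\nu$, with $\pi_i=1/|\Ve|$ on $\Ve$ and $\pi_i=0$ elsewhere.

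If $p(s)\ne0$, then (F2), Lemma~\ref{lem-net}, and (F1) give
\begin{align}\label{eq-sg}
\sum_{i=1}^N\|\varepsilon_i\|&\le\delta|s+1||\psi|\cdot\frac{c_S}{|s+1||\psi|^2}\cdot c_W|\psi|\|d\|\notag\\
&=\gamma\|d\| .
\end{align}
If $p(s)=0$, then every $\varepsilon_i$ is zero by (F2), and the bound $\sum_i\|\varepsilon_i\|\le\gamma\|d\|$ holds again. In both cases \eqref{eq-sumvar} yields $\|d\|\le\gamma\|d\|$, so $d=0$.

By (F1), $x$, $\bar\varsigma$, and $\bar\eta$ vanish. Thus every $\varsigma_i$ vanishes, $\omega\in\mathcal Z$, and $s\omega=\Omega\omega$. By \eqref{eq-Z}, $\omega=0$. Hence $\rho_i=0$, and the local states vanish by (F2). This proves (I). Property (II) follows from \eqref{eq-sumvar} and (F3).
\end{Proof}

\subsection{Input Sharing Property}
\begin{Lemma}\label{lem-share}
Under the hypotheses of Lemma~\ref{lem-reg}, Property (III) holds. Moreover, on every steady solution all $\eta_i$ and $\chi_i$ are equal.
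\end{Lemma}
\begin{Proof}
Take a steady solution. For $i,j\in\Ve$, the steady signal $\varsigma_i-\varsigma_j$ obeys an unforced equation with the Hurwitz matrix $A_c$, so it is zero. Since $\bar\nu=0$ by (F3), every $\nu_i$ vanishes, and $\dot\omega=\Omega\omega$.

The projector $(I-\frac1{2N}\one\one^T)\otimes I$ onto $\mathcal Z$ commutes with $\Omega$, because $\MM\one=0$ and $\one^T\MM=0$. The projection of $\omega$ is steady, so it is zero by \eqref{eq-Z}. Thus all $\eta_i$ and $\chi_i$ agree. Finally, (F3) gives $y_i=\rho_i=\rho_j=y_j$.
\end{Proof}

\subsection{Solvability of Problem \ref{prob-2}}
To measure performance, add a disturbance $d_0$ to $u_p$. Let $T(s)$ be the closed-loop transfer matrix from $d_0$ to $e$. Let $T^\circ(s)$ be the transfer matrix from $d$ to $e$ in \eqref{eq-sum}. It describes ideal actuators, for which $y_i\equiv\rho_i$, and it involves neither $N$ nor the graph.

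\begin{Theorem}\label{thm-main}
Let Assumptions~\ref{ass-mp} and~\ref{ass-imag} hold, and carry out Steps 1 and 2 of Section~\ref{sec-design} with
\begin{align}\label{eq-cond}
\gamma=\delta c_Sc_W<1 .
\end{align}
Then \eqref{eq-local} and \eqref{eq-law2} solve Problem~\ref{prob-2}. That is, the same gains achieve (I)--(III) for every $N$, every strongly connected balanced graph, every $\Ve$ with $1\le|\Ve|\le\bar n$, and all $w\in\WW$ and $w_i\in\WW_i$. In all these cases,
\begin{align}\label{eq-perf}
\|T(s)-T^\circ(s)\|\le\frac{\gamma}{1-\gamma}\|T^\circ(s)\|,\quad s\in\CP .
\end{align}
\end{Theorem}
\begin{Proof}
The constants $c_S$ and $c_W$ depend only on $S$, the plant family, and $\bar n$. Given $\delta$, the $i$th local loop is designed from $S$ and the $i$th actuator family alone. So Lemmas~\ref{lem-reg} and~\ref{lem-share} solve Problem~\ref{prob-2}.

For \eqref{eq-perf}, take $v=0$ and the solution with exponent $s$ driven by $d_0e^{st}$. Then \eqref{eq-sum} holds with $d=d_0-\sum_i\varepsilon_i$. The derivation of \eqref{eq-sg} is unchanged and gives $\|d-d_0\|\le\gamma\|d\|$. Hence $\|d-d_0\|\le\frac{\gamma}{1-\gamma}\|d_0\|$. Since $T(s)d_0=e=T^\circ(s)d$, the bound follows.
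\end{Proof}

\begin{Remark}
Actuators and links can be added or removed without retuning, as long as the new network satisfies the hypotheses. Since $\delta$ is arbitrary, \eqref{eq-perf} can be made as small as desired for all networks at once. No uniform rate is claimed in (I)--(III), since the time needed to spread the load depends on the graph.
\end{Remark}

Unbalanced graphs can be handled by weight balancing, a known device (see, e.g., \cite{MO}). The resulting law is time-varying, and node $i$ must know its outgoing weight $\sum_ja_{ji}$.

\begin{Corollary}\label{cor-unb}
Keep the assumptions and gains of Theorem~\ref{thm-main}, but let the graph be only strongly connected. In \eqref{eq-law2}, replace $a_{ij}$ by $a_{ij}o_j(t)$, where
\begin{align}\label{eq-bal}
\dot o_i=\sum_{j=1}^Na_{ij}o_j-\Big(\sum_{j=1}^Na_{ji}\Big)o_i,\qquad o_i(0)=1 .
\end{align}
Then the resulting linear time-varying system satisfies (I)--(III).
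\end{Corollary}
\begin{Proof}
The matrix of \eqref{eq-bal} is irreducible, with nonnegative off-diagonal entries and zero column sums. By the Perron--Frobenius theorem, $o(t)$ tends to a positive equilibrium $o^*$. The equilibrium equation says that the weights $a_{ij}o_j^*$ are balanced. So the closed-loop matrix is continuous in $t$ and converges to a matrix that is Hurwitz by Theorem~\ref{thm-main}. This gives (I).

By Lemma~\ref{lem-share}, all differences $\chi_j-\chi_i$ vanish on the steady solution $\Pi v$ of the limit system. Hence $\Pi v$ also solves the time-varying system, and by (I) every solution approaches it. This gives (II) and (III).
\end{Proof}

The minimum-phase assumption serves only to handle large uncertainties. Call a square triple $(A,B,C)$ \emph{admissible} if it is stabilizable and detectable and
$\left[\begin{smallmatrix}\mu I-A&-B\\C&0\end{smallmatrix}\right]$
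is nonsingular at every eigenvalue $\mu$ of $S$. This is the classical condition for robust regulation \cite{Davison}.

\begin{Theorem}\label{thm-nmp}
Let Assumption~\ref{ass-imag} hold. Let all actuators have the same matrix functions $(A_a,B_a,C_a)(\cdot)$ and the same parameter set, and let this set and $\WW$ contain the origin. Suppose that the series connection of one actuator and the plant is admissible when both parameters are zero. Then the stabilizers in \eqref{eq-local} and \eqref{eq-law2} and a radius $r_0>0$ can be chosen so that (I)--(III) hold for every $N$, every strongly connected balanced graph, every $\Ve$ with $|\Ve|=1$, and all parameters with $\|w\|,\|w_1\|,\dots,\|w_N\|\le r_0$.
\end{Theorem}
\begin{Proof}
See Appendix~\ref{app-nmp}.
\end{Proof}

\subsection{Necessity of the Conditions}
We now return to the setting of \cite{XLL}, even without uncertainty. Thus $m=1$, the plant is a fixed minimum-phase system, and every actuator is
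\begin{align}\label{eq-first}
\dot x_i=ax_i+b_au_i,\qquad y_i=x_i .
\end{align}
For an eigenvector $v_0$ of $S$ with eigenvalue $\mu$, the equations
\begin{align}\label{eq-ustar}
\mu x^*=Ax^*+Bu^*+Ev_0,\qquad Cx^*=Fv_0
\end{align}
have a unique solution, as \eqref{eq-nf} shows. Call $\mu$ \emph{excited} if $u^*\ne0$ for some such $v_0$. This means that there is a load to share at this mode.

\begin{Theorem}\label{thm-nec}
In this setting, let $\mu$ be an excited eigenvalue of $S$, and consider laws of the form \eqref{eq-class}.
\begin{enumerate}[(a)]
\item Let all controllers be copies of one fixed controller, which may use $e$. Then (I)--(III) hold for at most finitely many $N$, whatever graph is chosen for each $N$.
\item Let controller $1$ be fixed, and let the others be copies of a second fixed controller. Consider the strongly connected star whose only weights are $a_{i1}=1$ and $a_{1i}=1/(N-1)$, $i\ge2$. Then (I)--(III) hold for at most finitely many $N$.
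\item Let $\mathrm{Re}\,\mu>0$ and $N=2$. For any two fixed controllers, one of (I)--(III) fails whenever $a_{12}=a_{21}$ is small enough.
\item On a graph without a spanning tree, no law achieves (I)--(III).
\end{enumerate}
\end{Theorem}
\begin{Proof}
See Appendix~\ref{app-nec}.
\end{Proof}

\begin{Remark}
Parts (a), (b), and (c) show that Theorem~\ref{thm-main} cannot be freed, within the class \eqref{eq-class}, from the bound $\bar n$, from balance, or from Assumption~\ref{ass-imag}, respectively. The law of \cite{XLL} falls under (a), so its dependence on $N$ is unavoidable. By (d) and Theorem~\ref{thm-all}, Problem~\ref{prob-1} on a fixed graph is solvable in this setting if and only if there is a spanning tree. A related loss of stability in large high-order consensus networks is proved in \cite{TBS}.
\end{Remark}

\section{Numerical Example}\label{sec-ex}
We compute gains that Theorem~\ref{thm-main} certifies for all network sizes. No simulation is involved. Let $S=0$ and
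\begin{align*}
\dot x&=ax+bu_p+Ev,\qquad e=x-Fv\\
\dot y_i&=a_iy_i+b_iu_i+E_iv
\end{align*}
where $a,a_i\in[-1,1]$ and $b,b_i\in[1,2]$ are unknown and independent. The plant and any of the actuators may be unstable. Take $\bar n=1$.

Here $\Phi=0$, $G=\Psi=1$, and $\psi=s/(s+1)$. Since $|s+1|^2\ge|s|^2+1$ on $\CP$, with equality on the imaginary axis,
\begin{align*}
c_S=\sup\frac{2(|s|+2)}{|s+1|}=2\sqrt5 .
\end{align*}
For the plant, and likewise for each actuator,
\begin{align*}
Q=\frac{s-a}{b(s+1)},\qquad R-\frac sb=-\frac{(1+a)s}{b(s+1)} .
\end{align*}
This gives $\beta_2=1$ and $\beta_0=2$, and the Cauchy--Schwarz inequality gives $\beta_1=\sqrt5$. So Lemma~\ref{lem-hg} applies with any $k\ge9$ and $h=9k$. Choose
\begin{align*}
\frac{9(s+1)}{(1+s/81)^2}\qquad\text{and}\qquad\frac{2500(s+1)}{(1+s/22500)^2}
\end{align*}
as the stabilizers of the plant and of each actuator. Then $c_W=18\sqrt5$, $\delta=2\sqrt5/2500$, and $\gamma=360\sqrt5/2500<1/3$.

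With one error sensor, these gains achieve (I)--(III) for any number of actuators on any connected undirected graph with any weights. They also guarantee $|T(s)-T^\circ(s)|\le\frac12|T^\circ(s)|$ on $\CP$. The gains come from worst-case estimates and have not been optimized.

\section{Conclusion}\label{sec-con}
We have extended cooperative robust output regulation to multivariable minimum-phase plants with nonidentical uncertain minimum-phase actuators, over directed graphs and with arbitrarily large compact uncertainty sets. For strongly connected balanced graphs, exosystem eigenvalues on the imaginary axis, and a bounded number of controllers using the error, one linear design serves all networks with a uniform performance bound. Each of these conditions is needed within the class of linear time-invariant laws with diffusive coupling. We have not settled whether a scale-free design exists for switching graphs, and we have not treated saturation or communication delays.

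\appendices
\section{Proof of Lemma \ref{lem-steady}}\label{app-steady}
\begin{Proof}
By \eqref{eq-im}, $q(\DD)\nu=p(\DD)\Psi\eta=0$. Since $\nu$ is steady, $\nu=0$. Thus $\cR(\DD)\col(\varsigma,\varepsilon)=0$, where
\begin{align}\label{eq-ros}
\cR(s)=\begin{bmatrix}sI-A_c&-B_c\\C_c&0\end{bmatrix}.
\end{align}

We show that $\cR(\mu)$ is nonsingular at each root $\mu$ of $p$. Let $\cA$ be the Hurwitz system matrix of \eqref{eq-loop}. For arbitrary vectors $f_1$ and $f_2$, solve
\begin{align*}
(\mu I-\cA)\col(x',\varsigma',\eta')=\col(0,f_1,-Gf_2).
\end{align*}
The last block row reads $\mu\eta'=\Phi\eta'+G(C_c\varsigma'-f_2)$. By \eqref{eq-im} and $q(\mu)\ne0$, we get $C_c\varsigma'=f_2$. With the second block row, this gives $\cR(\mu)\col(\varsigma',-Cx')=\col(f_1,f_2)$. So the square matrix $\cR(\mu)$ is onto.

The steady signal $\col(\varsigma,\varepsilon)$ is a sum of terms $e^{\mu t}$ times vector polynomials in $t$. The leading coefficient of any nonzero such polynomial would lie in $\ker\cR(\mu)$. Hence $\varepsilon=0$.
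\end{Proof}

\section{Proof of Lemma \ref{lem-hg}}\label{app-hg}
\begin{Proof}
The matrix $Q$ is proper, and $\psi Q\to b^{-1}$ at infinity. So $R-sb^{-1}=(s+1)(\psi Q-b^{-1})+b^{-1}$ is proper too. Both can be written with coefficients continuous in $w$ over a monic Hurwitz denominator of fixed degree. By compactness, $\beta_0$ and $\beta_2$ are finite.

Since $-b$ is Hurwitz, $sb^{-1}+kI=b^{-1}(sI+kb)$ is nonsingular on the compact set given by $s\in\CP$, $k\ge0$, $|s|+k=1$, and $w\in\WW$. By homogeneity, $\beta_1$ is finite.

Let $s\in\CP$ and $\phi=(1+s/h)^{-(r+1)}$. Then $|\phi|\le1$ and $|\phi-1|\le(r+1)|s|/h$. By the choice of $k$ and $h$,
\begin{align*}
\|R+k\phi I-(sb^{-1}+kI)\|&\le\beta_0+\frac{k(r+1)|s|}{h}\\
&\le\frac{|s|+k}{2\beta_1}.
\end{align*}
A Neumann series shows that $R+k\phi I$ is invertible, with
\begin{align}\label{eq-neu}
\|(R+k\phi I)^{-1}\|\le\frac{2\beta_1}{|s|+k}.
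\end{align}

Take a solution of \eqref{eq-loop} with exponent $s$ and $f=0$, and put $y=\rho-\varepsilon$. From \eqref{eq-nf} we obtain $\xi_j=s^{j-1}y$, $z=(sI-Z_1)^{-1}Z_2y$, and $\Psi\eta+d=(s+1)^rQy$. Since $A_c$ is Hurwitz, $\nu=k\phi(s+1)^r\varepsilon$. By \eqref{eq-im}, $\nu=(s+1)\psi\Psi\eta$. Combining these relations gives
\begin{align}\label{eq-key}
(R+k\phi I)\varepsilon=R\rho-(s+1)^{1-r}\psi d .
\end{align}
If $\rho=d=0$, then $\varepsilon=y=0$. Hence $x=0$, $\varsigma=0$, $\Psi\eta=0$, and $s\eta=\Phi\eta$. Observability gives $\eta=0$. So \eqref{eq-hg} is a stabilizer. Equation \eqref{eq-key} also gives
\begin{align*}
\Sigma=(R+k\phi I)^{-1}R,\quad W=-k\phi(s+1)\psi(R+k\phi I)^{-1}.
\end{align*}
Now \eqref{eq-hgb} follows from \eqref{eq-neu}, $\|R\|\le\beta_2|(s+1)\psi|$, and $|s+1|\le|s|+k$.
\end{Proof}

\section{Proof of Theorem \ref{thm-nmp}}\label{app-nmp}
We first record two standard facts in the form needed here.

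\begin{Lemma}\label{lem-tech}
(i) If $(A,B,C)$ is admissible, then the cascade $\dot x=Ax+B\Psi\eta$, $\dot\eta=\Phi\eta+G\nu$ with output $Cx$ is stabilizable and detectable. Hence an observer-based controller is a stabilizer.

(ii) Let a stabilizer of a continuous family be given. Let $H(s,w)$ be the transfer matrix of \eqref{eq-loop} from $\rho$ to $\varepsilon$, or from $f$ to $\nu$. Then $H/\psi$ is bounded on $\CP$ and is continuous in $w$ in the norm $\|\cdot\|_\infty$.
\end{Lemma}
\begin{Proof}
(i) Let $s\in\CP$. An unobservable eigenvector $(x,\eta)$ with $\eta\ne0$ has $p(s)=0$ and $\Psi\eta\ne0$, which contradicts the nonsingularity condition. So $\eta=0$, and $x=0$ by detectability.

Next let row vectors satisfy $\ell_1(sI-A)=0$, $\ell_2(sI-\Phi)=\ell_1B\Psi$, and $\ell_2G=0$. Multiplying the second equation by $(\mathrm{adj}(sI-\Phi_0)\otimes I)G$ gives $q(s)\ell_1B=0$. So $\ell_1=0$ by stabilizability, and $\ell_2=0$ by controllability of $(\Phi,G)$.

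(ii) Take the solution with exponent $s$ driven by $f_0e^{st}$ in the chosen input. Differentiate it $j<l_\mu$ times in $s$ at a root $\mu$ of $p$. The result is a steady solution whose output at $t=0$ is $H^{(j)}(\mu)f_0$. This is zero by Lemma~\ref{lem-steady}. Therefore $H=p\tilde H/\det(sI-\cA(w))$, where $\cA(w)$ is the system matrix and $\tilde H$ is a polynomial matrix with coefficients continuous in $w$. So $H/\psi$ is proper, with continuous coefficients and a monic Hurwitz denominator of fixed degree. The claim follows.
\end{Proof}

\medskip
\noindent\emph{Proof of Theorem~\ref{thm-nmp}:}

\emph{Local stabilizer.} The nominal actuator is admissible, since an uncontrollable mode, an unobservable mode, or a zero of it is also one of the series connection. Lemma~\ref{lem-tech}(i) gives it a stabilizer $(A_{ca},B_{ca},C_{ca})$. Let $\cR_a$ be its matrix \eqref{eq-ros}. By Appendix~\ref{app-steady}, $\cR_a(\mu)$ is nonsingular, so the stabilizer has order at least $m$.

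Let $(A',B')$ describe the cascade of the internal model, the nominal actuator, and the nominal plant. It is stabilizable by Lemma~\ref{lem-tech}(i). For fixed $s\in\CP$, $\det\cR_a(s)$ is a nonzero polynomial in the entries of the stabilizer, as the choice $A_{ca}=-I$, $B_{ca}=C_{ca}^T=\col(I_m,0)$ shows. After a small perturbation, we may thus assume that $\cR_a$ is nonsingular at all eigenvalues of $A'$ in $\CP$. Use this stabilizer in every local loop.

\emph{Extended plant.} Let $\hat x$, $\hat\rho$, and $\hat y$ be the state, reference, and output of a nominal local loop without disturbance. The extended plant is this loop followed by the plant, with input $\hat\rho$ and output $Cx$. We claim that it is admissible at $w=0$.

It is detectable, because the local loop is stable and the plant is detectable. To check the nonsingularity condition, take a solution with exponent $\mu$ and zero output. Admissibility of the series connection forces $x=0$ and $\hat y=0$. Lemma~\ref{lem-steady} gives $\hat\rho=\hat y=0$, and so $\hat x=0$.

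Stabilizability is unaffected by taking $\hat\rho-\hat y$ as the input. Suppose that $s\in\CP$ and
\begin{align*}
\ell_1(sI-A')=0,\quad \ell_2(sI-A_{ca})=\ell_1B'C_{ca},\quad \ell_2B_{ca}=0 .
\end{align*}
Then $[\,\ell_2\ \ {-\ell_1B'}\,]\cR_a(s)=0$. If $\ell_1\ne0$, then $\cR_a(s)$ is nonsingular, so $\ell_1B'=0$, contradicting stabilizability of $(A',B')$. Thus $\ell_1=0$. Then $\ell_2=0$, since otherwise $s$ would be an eigenvalue of the local loop. The claim is proved.

\emph{Constants.} Let $(A_c,B_c,C_c)$ be a stabilizer of the extended plant at $w=0$. It remains one for $\|w\|\le r_1$, for some $r_1>0$. Let $d$ now enter through $\dot x=Ax+B(\hat y+d)+Ev$. By Lemma~\ref{lem-tech}(ii) and Lemma~\ref{lem-steady}, this loop satisfies (F1) with a finite $c_W$, and (F3), for all $\|w\|\le r_1$.

Fix $\delta>0$ with $\delta c_Sc_W<1$. By Lemma~\ref{lem-tech}(ii), there is $r_0\in(0,r_1]$ such that, for $\|w_i\|\le r_0$, the local loop is stable and
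\begin{align}\label{eq-near}
\|\Sigma(s,w_i)-\Sigma(s,0)\|\le\delta|(s+1)\psi(s)|,\quad s\in\CP .
\end{align}
None of these choices involves $N$ or the graph.

\emph{Closed loop.} Take $v=0$ and a closed-loop solution with exponent $s\in\CP$. Append the solution $\hat x$ with the same exponent for $\hat\rho=\Psi\bar\eta=\sum_i\rho_i$. Then $(x,\hat x,\bar\varsigma,\bar\eta)$ solves the loop of the extended plant with
\begin{align*}
d=u_p-\hat y=-\sum_{i=1}^N(\Sigma(s,w_i)-\Sigma(s,0))\rho_i .
\end{align*}
If $p(s)=0$, then $d=0$ by \eqref{eq-near}. Otherwise Lemma~\ref{lem-net} applies, with $\pi$ a coordinate vector because $|\Ve|=1$. As in \eqref{eq-sg}, we get $\|d\|\le\delta c_Sc_W\|d\|$, so again $d=0$. Hence $x$, $\bar\varsigma$, and $\bar\eta$ vanish. Then $\omega=0$ by \eqref{eq-Z}, and the local states vanish. This proves (I).

To the steady solution $\Pi v$, append the steady response $\hat x$ to $\hat\rho=\Psi\bar\eta$. Lemma~\ref{lem-steady} gives $e=0$, $\bar\nu=0$, and $y_i=\rho_i$. Since $|\Ve|=1$, all $\nu_i$ vanish, and the second paragraph of the proof of Lemma~\ref{lem-share} gives $\rho_i=\rho_j$. This proves (II) and (III). The matrix $A_c$ was not required to be Hurwitz.\hfill$\Box$

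\section{Proof of Theorem \ref{thm-nec}}\label{app-nec}
\begin{Proof}
Suppose that (I)--(III) hold, and consider the solution with exponent $\mu$ driven by $v_0e^{\mu t}$. Since $e^{\mu t}$ does not decay, uniqueness in \eqref{eq-ustar} gives
\begin{align}\label{eq-amp}
e=0,\qquad y_1=\dots=y_N=u^*/N\ne0 .
\end{align}

(a), (b) Suppose that (I)--(III) hold for infinitely many $N$. Consider the subspace on which the copies of the repeated controller, together with their actuators, have equal states. It is invariant, also under the input $v$. On it the closed-loop system reads
\begin{align*}
\dot X=\cA_NX+\cE v,\qquad \cA_N=\cA_0+N\cB\cC .
\end{align*}
Here $\cA_0$, $\cE$, $\cB=\col(B,0)$, and $\cC$ do not depend on $N$, and $\cC X=y_N$. In (b) this uses that the coupling term of node~$1$ equals $J_1(\chi_N-\chi_1)$ on the subspace.

Neither $y_N$ nor $\dot y_N$ contains the plant state, so $\cC\cB=\cC\cA_0\cB=0$. Thus $\tr\,\cA_N$ and $\tr\,\cA_N^2$ do not depend on $N$. When $\cA_N$ is Hurwitz, the real parts of its eigenvalues $\lambda_j$ have one sign, so
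\begin{align*}
\sum_j|\lambda_j|^2&=2\sum_j(\mathrm{Re}\,\lambda_j)^2-\tr\,\cA_N^2\\
&\le2(\tr\,\cA_N)^2-\tr\,\cA_N^2 .
\end{align*}
Hence the coefficients of
\begin{align*}
\det(sI-\cA_N)=\det(sI-\cA_0)\big(1-N\cC(sI-\cA_0)^{-1}\cB\big)
\end{align*}
are bounded along infinitely many $N$. They are affine in $N$, so $\cC(sI-\cA_0)^{-1}\cB\equiv0$ and $\cA_0$ is Hurwitz. The resolvent identity now gives $\cC(\mu I-\cA_N)^{-1}=\cC(\mu I-\cA_0)^{-1}$. So $y_N=\cC(\mu I-\cA_N)^{-1}\cE v_0$ does not depend on $N$, which contradicts \eqref{eq-amp}.

(d) We prove the following claim. \emph{If the graph has no spanning tree and some solution with exponent $\mu$ satisfies \eqref{eq-amp}, then $\mu$ is a closed-loop eigenvalue.} This contradicts (I).

Without a spanning tree, there are two disjoint nonempty sets of nodes, each receiving no edge from outside itself. Their actuator and controller states obey $\dot X_j=\cA_jX_j+\cB_je$, $j=1,2$. By \eqref{eq-amp}, $X_j\ne0$ and $\mu X_j=\cA_jX_j$. So each $\cA_j$ has a left eigenvector $\ell_j$ for $\mu$. Since $e$ is scalar, there is $(t_1,t_2)\ne0$ with $t_1\ell_1\cB_1+t_2\ell_2\cB_2=0$. The functional $t_1\ell_1X_1+t_2\ell_2X_2$ is then a left eigenvector of the closed-loop matrix for $\mu$.

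(c) Suppose that (I)--(III) hold along a sequence of weights tending to zero. The closed-loop matrix at weight zero is a limit of Hurwitz matrices. Since $\mathrm{Re}\,\mu>0$, it does not have the eigenvalue $\mu$. The solutions with exponent $\mu$ therefore converge, and their limit satisfies \eqref{eq-amp} on the graph with two nodes and no edge. This contradicts the claim in (d).
\end{Proof}

\end{document}
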